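# A Dimension-Dependent Threshold for Convergence of a Gradient Projection Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the gradient projection method for convex problems that have a solution. The stepsize is found by backtracking along the projection arc until $f(x_k)-f(x_{k+1})\ge\sigma\|x_k-x_{k+1}\|^2/\alpha_k$. Gafni and Bertsekas showed that continuity of $\nabla f$ makes every limit point optimal. We show that the sequence itself need not converge, even on the nonnegative orthant of $R^4$. For gradients with modulus of continuity $(\log 1/t)^{-p}$, convergence is guaranteed in $R^n$, $n\ge4$, if and only if $p>(n-3)/(2n-2)$. For $n\le3$ every $p>0$ suffices. In an infinite-dimensional Hilbert space, a concave modulus $\omega$ guarantees weak convergence if and only if $\int_0^1\omega(t)^2\,dt/t<\infty$.

## 1. Introduction

Let $X$ be a closed convex subset of a real Hilbert space $H$, and let $f:H\to R$ be convex and continuously differentiable. Our subject is the problem

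$$\text{minimize } f(x)\quad\text{subject to } x\in X, \tag{1}$$

whose solution set $S$ is assumed nonempty throughout. With $P$ the projection on $X$, put $x(\alpha)=P[x-\alpha\nabla f(x)]$. Fix $s>0$ and $\beta,\sigma\in(0,1)$. The gradient projection method is

$$x_{k+1}=x_k(\alpha_k),\qquad x_0\in X, \tag{2}$$

where $\alpha_k$ is the first of the numbers $\alpha=s,\beta s,\beta^2s,\dots$ to pass a descent test. Bertsekas [1] proposed two tests:

$$f(x_k)-f[x_k(\alpha)]\ge\sigma\langle\nabla f(x_k),x_k-x_k(\alpha)\rangle, \tag{3}$$

$$f(x_k)-f[x_k(\alpha)]\ge\frac{\sigma}{\alpha}\|x_k-x_k(\alpha)\|^2. \tag{4}$$

They coincide when $X=H$. Gafni and Bertsekas [2, Propositions 1 and 2 and the footnote to their stepsize rule] showed that with either test the search terminates and every strong limit point of $\{x_k\}$ is stationary. Their result needs only continuity of $\nabla f$. For convex $f$, stationary points are solutions.

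For test (3) and convex $f$ on $R^n$, the conclusion has since been improved to convergence of the whole sequence, with no extra smoothness (Wang and Xiu [3]; see also Iusem [4]). Bello Cruz and Nghia [5] and Salzo [6] obtained weak convergence without a Lipschitz assumption for several other searches whose tests involve the gradient.

Test (4) is now standard in proximal gradient methods, but less is known about it. Kanzow and Mehlitz [7] proved stationarity of limit points for composite problems. Jia, Kanzow and Mehlitz [8] proved convergence under a locally Lipschitz gradient and the Kurdyka–Łojasiewicz property at a limit point. Lee and Wright [9] obtained rates and bounded iterates for convex problems with Lipschitz gradient. The closest negative results we know are those of Bolte and Pauwels [10]. They concern other methods, among them steepest descent with exact line search.

We show that under test (4) the theorem of [2] cannot be improved to convergence of the sequence, and we measure how much smoothness restores convergence.

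A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Note that $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. We write $f\in C^{1,\omega}$ if for some $L$

$$\|\nabla f(x)-\nabla f(y)\|\le L\,\omega(\|x-y\|),\qquad\forall\,x,y\in H.$$

Call $\omega$ *safe in $H$* if, for every problem (1) with $f\in C^{1,\omega}$ and every $x_0\in X$, algorithm (2), (4) converges weakly to a solution. For $p>0$, let $\omega_p$ be any modulus equal to $(\log 1/t)^{-p}$ for small $t$. Put

$$p_n=0\quad(n\le3),\qquad p_n=\frac{n-3}{2n-2}\quad(n\ge4).$$

The following results hold for every choice of $s,\beta,\sigma$.

**Proposition 1:** The modulus $\omega_p$ is safe in $R^n$ if and only if $p>p_n$. If $n\ge4$ and $0<p\le p_n$, there is a problem (1) with $X=R^n_+$ and $f\in C^{1,\omega_p}$, and a starting point, for which algorithm (2), (4) takes $\alpha_k=s$ for all $k$ and generates a bounded sequence whose limit points include a nondegenerate segment.

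**Proposition 2:** A modulus $\omega$ is safe in an infinite-dimensional Hilbert space if and only if

$$\int_0^1\frac{\omega(t)^2}{t}\,dt<\infty. \tag{5}$$

Thus the critical exponent is $1/6$ in $R^4$, $1/4$ in $R^5$ and $3/10$ in $R^6$, and it increases to the infinite-dimensional value $1/2$. In the examples of Proposition 1, replacing (4) by (3) makes the method converge. The examples are also runs of the monotone proximal gradient method of [7]. We do not decide whether moduli worse than every $\omega_p$ can be unsafe when $n\le3$.

Both propositions are proved in Section 2. The dimension enters through the packing lemma below. Part (a) is a cap-counting argument of the kind used in approximating convex bodies (cf. Dudley [11]). Part (b) saves one dimension when each point lies approximately outside the interior of the cone generated by its successors. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

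**Lemma 3:** Let $v_1,\dots,v_N\in R^m$ have norm at most $M$. Suppose that unit vectors $u_j$ and numbers $h_j\in(0,1]$ satisfy

$$\langle v_j-v_i,u_j\rangle\ge h_j,\qquad\forall\,i>j.$$

(a) Then $\sum_j h_j^{(m+1)/2}\le C$.

(b) Suppose also that $m\ge2$, and that unit vectors $\nu_j$ and numbers $t_j\in(0,1]$ satisfy

$$\langle v_j,u_j\rangle\ge t_j,\qquad \langle v_j,\nu_j\rangle\ge-h_j/8,\qquad \langle v_i,\nu_j\rangle\le h_j/8\quad\forall\,i>j.$$

Then $\sum_j(h_jt_j)^{m/2}\le C$.

The constants depend only on $m$ and $M$.

**Proof:** Let $B$ be the closed unit ball. The sets $Z_j=(v_j+B)\setminus\bigcup_{i>j}(v_i+B)$ are disjoint subsets of $(M+1)B$, so their total volume is bounded.

Suppose that a unit vector $\xi$ and a number $\tau\in(0,1]$ satisfy $\langle v_j-v_i,\xi\rangle\ge\tau$ for all $i>j$. Then $Z_j$ contains the cap

$$v_j+\{x\in B\mid\langle x,\xi\rangle>1-\tau\}. \tag{6}$$

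This cap has volume at least $c\tau^{(m+1)/2}$ and lies within distance $\sqrt{2\tau}$ of $v_j+\xi$. Taking $\xi=u_j$ and $\tau=h_j$ proves (a).

For (b), fix $j<N$ and omit the index $j$ from $h,t,u,\nu$. It suffices to show that $\operatorname{vol}Z_j\ge c(ht)^{m/2}$. If $t\le h$, the cap just used is large enough. If $t>h$ and $\langle v_j,\nu\rangle\ge t/2$, the cap with $\xi=\nu$ and $\tau=3t/8$ is large enough.

In the remaining case $\langle v_j,u-\nu\rangle\ge t/2$, so $\|u-\nu\|\ge t/(2M)$. For $0\le\lambda\le1/2$ and $i>j$,

$$\langle v_j-v_i,(1-\lambda)u+\lambda\nu\rangle\ge 3h/8.$$

The vectors $(1-\lambda)u+\lambda\nu$ are therefore nonzero, and they have norm at most one. Their normalizations fill a great-circle arc of length between $t/(4M)$ and $\pi/2$, and each can be used in (6) with $\tau=3h/8$. This arc contains at least $ct/\sqrt h$ points at mutual distances greater than $2\sqrt h$. The corresponding caps are disjoint, so

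$$\operatorname{vol}Z_j\ge c\,t\,h^{m/2}\ge c(ht)^{m/2}.$$

Q.E.D.

## 2. Proofs of Propositions 1 and 2

We prove the sufficiency statements first and then construct the examples.

Normalize so that $0\in S$ and $f(0)=0$, and absorb $L$ into $\omega$. Write

$$f_k=f(x_k),\qquad g_k=\nabla f(x_k),\qquad r_k=\|x_{k+1}-x_k\|,$$

$$\ell_k(x)=f_k+\langle g_k,x-x_k\rangle,\qquad e_k=-\ell_k(x_{k+1}),\qquad e_k^+=\max\{e_k,0\}.$$

We may assume that $f_k>0$, and hence $r_k>0$, for all $k$, since otherwise the sequence stops at a solution. The projection satisfies

$$\alpha_k\langle g_k,x-x_{k+1}\rangle\ge\langle x_k-x_{k+1},x-x_{k+1}\rangle,\qquad\forall\,x\in X. \tag{7}$$

For $y\in S$ we have $\ell_k(y)\le0$, that is, $\langle g_k,y-x_{k+1}\rangle\le e_k$. Thus (7) gives a quasi-Fejér inequality of the kind used in [4]–[6]:

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2+2\alpha_ke_k,\qquad\forall\,y\in S. \tag{8}$$

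Smoothness and test (4) give

$$e_k+f_{k+1}\le r_k\omega(r_k),\qquad r_k^2\le\alpha_k(f_k-f_{k+1})/\sigma. \tag{9}$$

In particular $r_k\to0$. We also have $f_k\to0$. Indeed, suppose $f_k\ge\delta>0$ for all $k$. Then eventually $e_k\le-\delta/2$, so (8) gives $\sum\alpha_k<\infty$. By (9) and the Cauchy–Schwarz inequality, $\sum r_k<\infty$. The sequence then converges strongly, and its limit is a solution by [2], a contradiction.

All weak limit points therefore lie in $S$. If

$$\sum_k\alpha_ke_k^+<\infty, \tag{10}$$

then (8) shows that $\|x_k-y\|$ converges for every $y\in S$. By Opial's lemma [12], these two facts imply weak convergence to a solution. Under test (3), condition (10) is automatic, because $e_k\le(f_k-f_{k+1})/\sigma$.

To estimate (10) under test (4), define the finite sets

$$I_j=\{k\mid 2^{-j}<f_{k+1}\le f_k\le2^{1-j}\},\qquad j\ge1.$$

The indices outside these sets contribute a finite amount to (10). Indeed, only finitely many have $f_k>1$. For each $j$, at most one has $f_{k+1}\le2^{-j}<f_k\le2^{1-j}$, and that one has $e_k\le C2^{-j/2}$ by (9).

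For $k\in I_j$ put

$$\eta_k=2^{-j},\qquad h_k=e_k^+/r_k,\qquad t_k=\eta_k/r_k,\qquad q_k=\alpha_k^2h_kt_k.$$

If $q_k>0$, then (9) gives

$$h_k+t_k\le\omega(r_k)\le C\omega(2^{-j/2}). \tag{11}$$

Furthermore,

$$\alpha_ke_k^+=\frac{q_kr_k^2}{\alpha_k\eta_k}\le q_k\,\frac{f_k-f_{k+1}}{\sigma\eta_k}.$$

The decreases $f_k-f_{k+1}$ sum to at most $2^{-j}$ over $I_j$. Hence, for every nonempty $I\subset I_j$,

$$\sum_{k\in I}\alpha_ke_k^+\le\frac1\sigma\max_{k\in I}q_k\le C\omega(2^{-j/2})^2. \tag{12}$$

**Proof of Proposition 2, sufficiency:** Condition (5) is equivalent to $\sum_j\omega(2^{-j/2})^2<\infty$. Thus (12) gives (10). Q.E.D.

**Proof of Proposition 1, sufficiency:** By adding variables constrained to be zero, we may assume $n\ge3$. If $S=\{0\}$, the level sets of $f$ in $X$ are bounded and $x_k\to0$. Otherwise let $V=\operatorname{span}S$ and $W=V^\perp$, with orthogonal projections $\Pi_V$ and $\Pi_W$. Let $K$ be the set of all indices if $\dim V\ge2$, and let

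$$K=\{k\mid\Pi_Vx_{k+1}\in S\}\qquad\text{if }\dim V=1.$$

The main task is to prove that

$$\sum_{k\in K}\alpha_ke_k^+<\infty. \tag{13}$$

Let $Q_j$ be the maximum of $q_k$ over $I_j\cap K$, or zero if that set is empty. We will show that, for large integers $J$,

$$\sum_{J\le j<2J}Q_j\le J^{-1}+CJ^{-2(p-p_n)}\log J. \tag{14}$$

Summing over the powers $J$ of two and using (12) then gives (13). The constants below may depend on the problem and the run, but not on $J$.

The terms $Q_j\le J^{-2}$ contribute at most $J^{-1}$ to (14). Divide the remaining $j\in[J,2J)$ into residue classes modulo $\lceil20\log_2J\rceil$. Fix a nonempty class, and form a set $T$ by choosing, for each $j$ in it, one $k\in I_j\cap K$ with $q_k=Q_j$. In what follows, $i$ and $k$ belong to $T$. By construction,

$$\eta_i\le J^{-20}\eta_k\qquad(i>k). \tag{15}$$

Put $w=J^{-p}$. From $q_k>J^{-2}$, $\alpha_k\le s$ and (11) we obtain

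$$cJ^{-2}\le h_k,t_k\le Cw,\qquad\alpha_k\ge c/J,\qquad e_k\le CJ^2\eta_k,\qquad r_k/\alpha_k\le CJ^3\eta_k. \tag{16}$$

By (8) and (12), both $\|x_k\|$ and $\|x_{k+1}\|$ are at most $C\sqrt J\le J$. For $x\in X$ with $\|x\|\le J$, relations (7) and (16) and convexity give

$$-CJ^4\eta_k\le\ell_k(x)\le f(x).$$

Subtracting the case $x=0$, we get for large $J$

$$-J^5\eta_k\le\langle g_k,x\rangle\le f(x)+J^5\eta_k,\qquad\forall\,x\in X,\ \|x\|\le J. \tag{17}$$

We next separate each gradient from the later ones. Let $d_k=(x_k-x_{k+1})/r_k$. The definition of $e_k$, together with (15) and (17), gives

$$\langle g_k,d_k\rangle=\frac{f_k}{r_k}+h_k,\qquad\langle g_i,d_k\rangle\le\frac{f_k}{r_k}+2J^{-15}t_k\quad(i>k).$$

Applying (17) to a fixed basis of $V$ contained in $S$ gives $\|\Pi_Vg_k\|\le CJ^52^{-J}$. So by (16), for large $J$, the vectors $\bar g_k=\Pi_Wg_k$ and $\bar d_k=\Pi_Wd_k$ satisfy

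$$\langle\bar g_k,\bar d_k\rangle\ge t_k/2,\qquad\langle\bar g_k-\bar g_i,\bar d_k\rangle\ge h_k/2\quad(i>k). \tag{18}$$

Now we rescale. Let $g^*=\nabla f(0)$. Optimality and convexity give $0\le\langle g^*,x\rangle\le f(x)$ on $X$. Consequently

$$g^*\in W,\qquad|\langle g^*,\bar d_k\rangle|\le2t_k\le Cw. \tag{19}$$

The function $f-\langle g^*,\cdot\rangle$ is nonnegative on $R^n$ and is at most $2\eta_k$ at $x_k$. A step of length $\tau=\sqrt{\eta_k}$ against its gradient shows that

$$0\le2\eta_k-\tau\|g_k-g^*\|+\tau\omega(\tau).$$

The same argument applies at $x_{k+1}$, so

$$\|g_k-g^*\|\le Cw,\qquad\|g_{k+1}-g^*\|\le Cw. \tag{20}$$

Let $A$ be the self-adjoint map of $W$ that multiplies $g^*$ by $w$ and fixes the vectors orthogonal to $g^*$. It is the identity if $g^*=0$. By (19) and (20), the vectors $A^{-1}\bar d_k$ and $v_k=A\bar g_k/w$ are bounded independently of $J$. By (18), $A^{-1}\bar d_k$ is nonzero; let $u_k$ be its normalization. For a small enough constant $c_0$, the numbers

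$$h'_k=c_0h_k/w,\qquad t'_k=c_0t_k/w$$

lie in $(0,1]$, and (18) gives

$$\langle v_k,u_k\rangle\ge t'_k,\qquad\langle v_k-v_i,u_k\rangle\ge h'_k\quad(i>k).$$

We claim that

$$\sum_{k\in T}(h'_kt'_k)^{(n-1)/2}\le C. \tag{21}$$

*Case 1:* $\dim V\ge2$. Then $W$ embeds isometrically in $R^{n-2}$, and (21) follows from Lemma 3(a).

*Case 2:* $\dim V=1$. Since $k\in K$, the point $y_k=\Pi_Vx_{k+1}$ lies in $S$. Put $\zeta_k=y_k-x_{k+1}\in W$. Convexity gives $\eta_k<f_{k+1}\le\|g_{k+1}\|\,\|\zeta_k\|$, so $\|\zeta_k\|\ge c\eta_k$ by (20). From (7) and (16),

$$\langle g_k,\zeta_k\rangle\ge-CJ^32^{-J}\|\zeta_k\|.$$

From (15) and (17), for $i>k$,

$$\langle g_i,\zeta_k\rangle\le2J^{-15}\eta_k\le CJ^{-15}\|\zeta_k\|.$$

Let $\nu_k$ be the normalization of $A^{-1}\zeta_k$. Since $\|A^{-1}\zeta_k\|\ge\|\zeta_k\|$, we obtain

$$\langle v_k,\nu_k\rangle\ge-CJ^{-15}/w,\qquad\langle v_i,\nu_k\rangle\le CJ^{-15}/w\quad(i>k).$$

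Because $h'_k\ge cJ^{-2}/w$, Lemma 3(b) applies for large $J$ with $m=n-1$. This proves (21).

Since $|T|\le J$ and $q_k\le Cw^2h'_kt'_k$, Hölder's inequality and (21) give

$$\sum_{k\in T}q_k\le Cw^2J^{1-2/(n-1)}=CJ^{-2(p-p_n)}.$$

Adding over the residue classes proves (14), and hence (13). If $K$ contains all large indices, then (10) holds and the proof is complete.

It remains to treat the case where $S$ is a nondegenerate interval of the line $V$ and infinitely many indices lie outside $K$. The points $x_{k+1}$, $k\notin K$, are bounded. Otherwise, along a subsequence, their norms would tend to infinity and their normalizations to a unit vector $v$. By convexity the ray through $v$ would lie in $S$. This ray would eventually contain $\Pi_Vx_{k+1}$, contradicting $k\notin K$.

The limit points of $\{x_{k+1}\}_{k\notin K}$ lie in $S$ and in the closure of $V\setminus S$, so they are endpoints of $S$. Let $\bar x$ be one of them, and let $\delta>0$ be less than one third of the length of $S$. Choose $k_0$ so that

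$$\|x_{k_0}-\bar x\|\le\delta/2,\qquad 2\sum_{k\in K,\ k\ge k_0}\alpha_ke_k^+\le\delta^2/2.$$

We may also require, for all $k\ge k_0$, that $r_k\le\delta$ and that $x_{k+1}$ is within $\delta/2$ of an endpoint whenever $k\notin K$. By induction on $k\ge k_0$,

$$\|x_k-\bar x\|^2\le\frac{\delta^2}4+2\sum_{l\in K,\ k_0\le l<k}\alpha_le_l^+\le\delta^2.$$

For $k\in K$ the induction step is (8). For $k\notin K$, the point $x_{k+1}$ is within $2\delta$ of $\bar x$, so the endpoint within $\delta/2$ of it must be $\bar x$. As $\delta$ can be arbitrarily small, $x_k\to\bar x$. Q.E.D.

We turn to the examples. We will prescribe the iterates, values and gradients, and then interpolate. The next lemma is a form of the convex extension theorem of Azagra, Le Gruyer and Mudarra [13]. We include a proof, which uses their formula.

**Lemma 4:** Let $\omega$ be a modulus, let $x_k\in H$, and let $\ell_k(x)=F_k+\langle g_k,x-x_k\rangle$. Suppose that for some $M>0$ and all $k\ne l$,

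$$D_{kl}:=F_l-\ell_k(x_l)\ge0,\qquad\|g_k-g_l\|\le\min\{1,M\omega(D_{kl})\}.$$

Then there is a convex $f\in C^{1,\omega}$ with $f(x_k)=F_k$ and $\nabla f(x_k)=g_k$ for all $k$.

**Proof:** Let $\varphi(t)=\int_0^t\omega$, so that $t\omega(t)/2\le\varphi(t)\le t\omega(t)$. With $t=\|x-x_l\|$,

$$\ell_k(x)-\ell_l(x)\le-D_{kl}+t\|g_k-g_l\|\le2M\varphi(t),$$

as one sees by treating $t\le D_{kl}$ and $t>D_{kl}$ separately. Hence the convex envelope $f$ of

$$U(x)=\inf_l\,[\ell_l(x)+2M\varphi(\|x-x_l\|)]$$

satisfies $\ell_k\le f\le U$ for every $k$. It follows that $f$ is continuous, that $f(x_k)=F_k$, and that $g_k$ is a subgradient at $x_k$.

Since $\omega(t)/t$ is nonincreasing, $\tau\mapsto\varphi(\sqrt\tau)$ is concave, and hence subadditive. The parallelogram law then gives

$$\varphi(\|x+y\|)+\varphi(\|x-y\|)\le2\varphi(\|x\|)+2\varphi(\|y\|).$$

This bound on second differences is preserved by infima and by convex envelopes. Therefore $f(x+y)+f(x-y)-2f(x)\le4M\varphi(\|y\|)$. For any subgradient $g$ at $x$ we deduce

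$$0\le f(x+y)-f(x)-\langle g,y\rangle\le4M\varphi(\|y\|),$$

so $f$ is Fréchet differentiable. Finally, if $\|y\|=\|x'-x\|=t$, convexity gives

$$\langle\nabla f(x')-\nabla f(x),y\rangle\le f(x'+y)-f(x)-\langle\nabla f(x),x'+y-x\rangle\le4M\varphi(2t)\le16Mt\omega(t).$$

Thus $f\in C^{1,\omega}$. Q.E.D.

In the following construction the iterates jump between two faces of an orthant, while the last coordinate drifts back and forth.

**Lemma 5:** Let $\omega$ be a modulus, and let $E$ be $R^d$ or $\ell^2$, with nonnegative cone $E_+$. Suppose that unit vectors $u_j\in E_+$ and positive numbers $\rho_j,h_j,G_j$ satisfy $\sum_jG_jh_j=\infty$ and, for all large $j$,

$$\rho_{j+1}\le\rho_j/32,\qquad200\rho_j\le h_j\le G_j\le\omega(\rho_j^4), \tag{22}$$

$$h_{j+1}\le h_j,\qquad0\le G_j-G_{j+1}\le h_j, \tag{23}$$

$$G_i\langle u_i,u_j\rangle\le G_j-h_j,\qquad\forall\,i>j. \tag{24}$$

Then there is a problem (1) with $X=E_+\times R_+\times R_+$ and $f\in C^{1,\omega}$ on which algorithm (2), (4) has a bounded run with $\alpha_k=s$ for all $k$, and with every $(0,0,z)$, $1/3\le z\le2/3$, as a strong limit point.

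**Proof:** Discard finitely many terms, so that (22)–(24) and $\omega(\rho_j^4)\le1/200$ hold for all $j\ge1$. Put

$$N_j=\lfloor G_j/(28\rho_j)\rfloor\ge7,\qquad\gamma_j=\pm h_j\rho_j/4,$$

with signs to be chosen below.

*The points.* Divide the indices $k\ge0$ into consecutive stages, stage $j$ having $2N_j$ indices. Write $x_k=(a_k,b_k,z_k)$. At the even indices of stage $j$, set $b_k=0$ and let $a_k$ take in turn the values

$$\rho_j(2-i/N_j)\,u_j,\qquad i=0,\dots,N_j-1.$$

At odd indices set $a_k=0$. The numbers $b_k$ for odd $k$ are defined below.

Let $z_0=1/2$. In stage $j$, set $z_{k+1}=z_k-\gamma_j$ for even $k$ and $z_{k+1}=z_k$ for odd $k$. The stage moves $z$ monotonically by $N_j|\gamma_j|$, which lies between $G_jh_j/224$ and $G_jh_j/112$. These amounts are less than $1/4$ and have infinite sum. We can therefore choose the signs so that $z_k$ stays in $[0,1]$ and passes below $1/3$ and above $2/3$ infinitely often.

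*The values.* Define

$$\Phi_j(a,z)=G_j\langle u_j,a\rangle+\tfrac12\|a\|^2-c_j(z),\qquad c_j(z)=\tfrac12h_j\rho_j-\gamma_jz.$$

On $[0,1]$ we have $h_j\rho_j/4\le c_j\le3h_j\rho_j/4$. For even $k$ in stage $j$, put $F_k=\Phi_j(a_k,z_k)$. Then

$$\tfrac14G_j\rho_j+\tfrac12\rho_j^2\le F_k\le2G_j\rho_j+2\rho_j^2. \tag{25}$$

If $k+2$ is in the same stage, then $F_k-F_{k+2}\ge G_j\rho_j/N_j$, because the change in $z$ only lowers $\Phi_j$. If $k+2$ is in the next stage, (25) gives $F_k-F_{k+2}\ge3G_j\rho_j/16$. Both bounds are at least $28\rho_j^2$. Set $F_{k+1}=(F_k+F_{k+2})/2$. Then, for every $k$ in stage $j$,

$$F_k>F_k-F_{k+1}\ge14\rho_j^2. \tag{26}$$

For odd $k$, define $b_k>0$ by $\Psi(b_k)=F_k$, where

$$\Psi(b)=\tfrac12b^2+\int_0^b\omega(\tau^4)\,d\tau,\qquad b\ge0.$$

By (22), $\Psi(3\rho_j)\ge2G_j\rho_j+2\rho_j^2$. Hence $b_k\le3\rho_j$ in stage $j$. On $[0,3\rho_j]$ we have

$$\Psi'\le3\rho_j+81\omega(\rho_j^4)\le1. \tag{27}$$

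*The gradients.* For $k$ in stage $j$, set

$$g_k=\begin{cases}(G_ju_j+a_k,\ -b_{k+1},\ \gamma_j),&k\text{ even},\\ (-a_{k+1},\ \Psi'(b_k),\ 0),&k\text{ odd}.\end{cases}$$

For even $k$ we have $x_k-g_k=(-G_ju_j,b_{k+1},z_{k+1})$. For odd $k$ we have $x_k-g_k=(a_{k+1},-\omega(b_k^4),z_{k+1})$. In both cases,

$$P(x_k-g_k)=x_{k+1},\qquad\|x_{k+1}-x_k\|^2\le14\rho_j^2\le F_k-F_{k+1}. \tag{28}$$

By (22) and (27),

$$\|g_k\|\le82\,\omega(\rho_j^4)\le1/2. \tag{29}$$

*The interpolation conditions.* Use the notation of Lemma 4. Let $k\ne l$ lie in stages $i$ and $j$ respectively, and put $\rho=\max\{\rho_i,\rho_j\}$. We claim that

$$D_{kl}\ge\rho^4. \tag{30}$$

*Case 1:* $k$ is even. On $X$ we have

$$\ell_k(a,b,z)\le\Phi_i(a,z)-\tfrac12\|a-a_k\|^2.$$

If $l$ is odd, then $D_{kl}\ge F_l+c_i(z_l)\ge14\rho_j^2+50\rho_i^2$.

If $l$ is even and $i=j$, then $D_{kl}\ge\frac12(\rho_j/N_j)^2\ge\rho_j^4$.

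If $l$ is even and $i\ne j$, then

$$D_{kl}\ge\|a_l\|\,(G_j-G_i\langle u_i,u_j\rangle)-c_j(z_l)+c_i(z_l),\qquad\rho_j\le\|a_l\|\le2\rho_j.$$

For $i>j$, this is at least $h_j\rho_j/4$ by (24). For $i<j$, (23) gives $G_i-G_j\le(j-i)h_i$ and $h_j\le h_i$, so

$$D_{kl}\ge h_i\rho_i\Big[\frac14-\frac{2(j-i)+1}{32^{\,j-i}}\Big]\ge\frac{h_i\rho_i}8.$$

Each of these bounds implies (30).

*Case 2:* $k$ is odd. The function $\Psi(b)-b^2/2$ is convex, and $\langle a_{k+1},a\rangle\ge0$ for $a\in E_+$. So on $X$,

$$\ell_k(a,b,z)\le\Psi(b)-\tfrac12(b-b_k)^2.$$

If $l$ is even, then $D_{kl}\ge F_l+b_k^2/2$. Here $F_l\ge14\rho_j^2$ and $b_k\ge F_k\ge14\rho_i^2$, by (26) and (27).

If $l$ is odd, then $D_{kl}\ge(b_l-b_k)^2/2$. The same two relations give $|b_l-b_k|\ge|F_l-F_k|\ge14\rho^2$. This proves (30).

By (29) and (30), Lemma 4 applies with $M=164$ and yields a convex interpolant $\tilde f\in C^{1,\omega}$. Take $f=\tilde f/s$. By (28), the first trial point $x_k(s)$ equals $x_{k+1}$ and passes test (4).

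Since $a_k$, $b_k$ and $z_{k+1}-z_k$ tend to zero, each $(0,0,z)$ with $1/3\le z\le2/3$ is a limit point. At these points $\tilde f$ vanishes, because $F_k\to0$. Finally, $\tilde f\ge\ell_k$ and $\ell_k\to0$ pointwise, so $\tilde f\ge0$. The problem therefore has solutions. Q.E.D.

**Proof of Proposition 2, necessity:** Suppose (5) fails. Take $E=\ell^2$, let $u_j$ be the coordinate vectors, and put

$$\rho_j=32^{-j},\qquad G_j=h_j=\omega(\rho_j^4).$$

Then $\sum G_jh_j=\infty$. The indices with $G_j<200\rho_j$ contribute a finite amount to this sum, and we delete them. The remaining terms satisfy (22)–(24). Lemma 5 gives a run whose last coordinate does not converge, so the run does not converge weakly.

Every infinite-dimensional Hilbert space contains an isometric copy of $\ell^2\times R^2$. Composing $f$ with the orthogonal projection on that copy transfers the example. Q.E.D.

**Proof of Proposition 1, necessity:** We place the vectors $G_ju_j$ on slowly shrinking spheres and visit a separated set on each sphere in turn. A related device, cutting caps one at a time from nested convex sets, appears in the planar counterexample to the Kurdyka–Łojasiewicz inequality of Bolte, Daniilidis, Ley and Mazet [14].

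Let $n\ge4$ and $0<p\le p_n$. Put $E=R^{n-2}$ and $\theta=(n-3)/4$. The unit sphere of $E$ has dimension $4\theta$. For each $l\ge1$ we can therefore choose a nonempty set $U_l$ of unit vectors in $E_+$, at mutual distances at least $\sqrt{2\theta/l}$, with

$$c\,l^{2\theta}\le|U_l|\le C\,l^{2\theta}.$$

List the elements of $U_1,U_2,\dots$ consecutively as $u_1,u_2,\dots$. For an index $j$ coming from $U_l$, put

$$\rho_j=32^{-j},\qquad G_j=\kappa l^{-\theta},\qquad h_j=\kappa\,[\,l^{-\theta}-(l+1)^{-\theta}\,],$$

where $\kappa>0$ is a constant to be chosen.

Condition (23) follows from the convexity of $l^{-\theta}$. If $i$ comes from a later set, then $G_i\le G_j-h_j$, which gives (24). If $i\ne j$ comes from the same set, (24) follows from

$$\langle u_i,u_j\rangle\le1-\theta/l\le(1+1/l)^{-\theta}.$$

We have $l\le j\le Cl^{2\theta+1}$ and $\theta/(2\theta+1)=p_n$. Hence $G_j\le C\kappa j^{-p_n}$, whereas $\omega_p(\rho_j^4)\ge cj^{-p}$. Choose $\kappa$ so small that $G_j\le\omega_p(\rho_j^4)$. Since also $h_j\ge cj^{-\theta-1}$, condition (22) holds for large $j$. Finally,

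$$\sum_jG_jh_j\ge c\sum_l l^{2\theta}\,l^{-\theta}\,l^{-\theta-1}=c\sum_l\frac1l=\infty.$$

Lemma 5 now gives the required example on $R^n_+$. Q.E.D.
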